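# Stealth Communication with Vanishing Power over Discrete Memoryless Channels: Converse and Message–Key Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stealth communication with vanishing power (VP) and i.i.d. obfuscation is studied for finite discrete memoryless channels and randomized encoders. Single-letter upper and lower bounds on the message length are proved for every such channel and every key length. If all transition probabilities are positive and the energy budget is at least the obfuscation energy, the tradeoff between message and key lengths is determined to within $o(\sqrt n)$ at blocklength $n$, for each fixed average error probability. For binary symmetric channels, the results give a first-order converse to the bounds of Lentner and Kramer at vanishing error, and they enlarge the achievable region for short keys and for fixed error.

## I. Introduction

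A sender Alice communicates *covertly* with a receiver Bob if a warden, Warren, cannot reliably tell her transmission from silence. She can then typically deliver on the order of $\sqrt n$ bits in $n$ channel uses [1]. The constants for discrete memoryless channels (DMCs) were found in [2], [3], and the first-order tradeoff with the secret key length in [4], [5]. Second-order terms for binary inputs and maximal error probability appear in [6], [7].

In *stealth communication*, Alice sends obfuscation symbols whenever she has no message. Obfuscation at constant power permits positive rates [8]. Lentner and Kramer [9] studied the intermediate regime of independent and identically distributed (i.i.d.) obfuscation with energy $bn^\beta$, $0\le\beta<1$. They let Bob and Warren observe binary symmetric channels (BSCs) with crossover probabilities $p$ and $q$. Put

$$D_p=(1-2p)\log\frac{1-p}{p},\qquad \chi=\frac{1-2q}{\sqrt{q(1-q)}},\qquad k=\frac{\sqrt{2\delta}}{\chi},$$

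where $\delta$ is the divergence allowed at Warren. They showed that codes of energy $an^\alpha$ with $M$ messages and $K$ keys achieve, to first order,

$$\log M=D_p\,an^\alpha,\quad \log K=[D_q-D_p]^+an^\alpha\qquad\text{if }|an^\alpha-bn^\beta|\le k\sqrt n. \tag{1}$$

They left the converse and the extension to DMCs open. We address both questions and go beyond first order, allowing Alice private randomness throughout. There are three contributions.

1. For every finite DMC we give single-letter upper and lower bounds on $\log M$ (Theorem 1). They agree to first order as the error probability tends to zero, provided the key length, the energy in excess of $bn^\beta$, and the message length all grow faster than $n^{\alpha/2}\log^2n$.
2. For DMCs with positive transition probabilities and an energy budget of at least $bn^\beta$, we find the message–key tradeoff to within $o(\sqrt n)$ at every fixed average error probability (Theorem 2). For $\beta>1/2$, with key length and energy proportional to $n^\beta$, this implies a strong converse.
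3. We evaluate this tradeoff explicitly for BSCs (Corollary 2), except when $p=q$ and the key length is below order $\sqrt n$. The result covers keys too short for (1), and it replaces $k$ by a larger, optimal constant.

Sec. II gives the model. Sec. III proves the bounds for general DMCs, and Sec. IV sharpens them for positive channels. Sec. V compares the results with earlier work.

## II. Preliminaries

### A. Notation

Alphabets are finite and logarithms are natural. We write $D(\cdot\|\cdot)$ for informational divergence and $H_2$ for binary entropy. The channel is $P_{YZ|X}$, where Bob sees $Y$ and Warren sees $Z$. An input distribution $t$ gives output distributions $B_t$ at Bob and $G_t$ at Warren, and a fixed input $x$ gives $B_x$ and $G_x$. The channel is *positive* if all $B_x(y)$ and $G_x(z)$ are positive.

For a distribution $P$ on an output alphabet, let $\tilde P$ be the mixture of $P$ and the uniform distribution with weights $1-1/n$ and $1/n$. For large $n$,

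$$\log(1/\tilde P)\le2\log n,\qquad (P/\tilde P)^n\le4,\qquad nD(P\|\tilde P)\le2. \tag{2}$$

If an event $A$ has probability $1-\epsilon$, then

$$(1-\epsilon)D(P_{Z|A}\|R)+\epsilon D(P_{Z|A^c}\|R)=D(P_Z\|R)+I(1_A;Z), \tag{3}$$

and $0\le I(1_A;Z)\le H_2(\epsilon)$. We also use the Donsker–Varadhan inequality

$$D(P\|R)\ge \mathbb E_Pf-\log\mathbb E_Re^f. \tag{4}$$

### B. Model

The input $x$ has energy $c(x)$, where $c(0)=0$ and $c(x)\ge1$ otherwise. Write $c(t)=\sum_xt(x)c(x)$. Obfuscation symbols are i.i.d. with

$$P_o(x)=b_xn^{\beta-1}\quad(x\ne0),\qquad b_x\ge0,\quad 0\le\beta<1.$$

Their mean block energy is $bn^\beta$, where $b=\sum_{x\ne0}c(x)b_x$. Put $Q=G_{P_o}$.

The message $W$ and the key $S$ are independent and uniform on sets of sizes $M$ and $K$. Alice draws $X^n$ from an arbitrary distribution $P_{X^n|WS}$. Bob computes $\hat W$ from $(Y^n,S)$. Fix $0<\epsilon<1$, $\delta>0$, key budgets $\kappa_n\ge0$, and energy budgets $e_n=\Theta(n^\alpha)$ with $0<\alpha<1$. A code is *admissible* if

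$$\Pr[\hat W\ne W]\le\epsilon,\quad D(P_{Z^n}\|Q^n)\le\delta,\quad \log K\le\kappa_n,\quad \sum_ic(X_i)\le e_n\text{ surely}.$$

Let $M^*$ be the largest $M$ of an admissible code, with $M^*=1$ if there is none. Put

$$\Delta=n^{\alpha/2}\log^2n,$$

so that $\Delta=o(\sqrt n)$ and $\Delta=o(e_n)$. All asymptotic estimates are uniform over codes, auxiliary distributions and key budgets.

We use two elementary facts.

- **(F1)** If $nc(P_X)=O(n^\alpha)$, then $\Pr[X\ne0]=O(n^{\alpha-1})$, so $nH(X)=O(n^\alpha\log n)$.
- **(F2)** If two distributions on the support of $Q^n$ have variational distance $v\le n^{-3}$, their divergences from $Q^n$ differ by at most $1/n$ for large $n$. Indeed, their entropies differ by at most $vn\log|\mathcal Z|+H_2(v)$, and $\log(1/Q^n)=O(n\log n)$ on the support.

### C. Exponential Moments

The next bound applies even when probabilities vanish with $n$.

**Lemma 1.** Suppose $\log(P/R)\le\Lambda$, where $\Lambda\ge2$, and let $|\rho|\le1/\Lambda$. Then

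$$\mathbb E_P\log^2\frac PR\le6\Lambda D(P\|R),\qquad \log\mathbb E_P\Big(\frac PR\Big)^\rho\le(\rho+3\Lambda\rho^2)D(P\|R).$$

*Proof:* Put $r=P/R$ and $\phi(r)=r\log r-r+1$, so that $D(P\|R)=\mathbb E_R\phi(r)$. We claim that

$$r\log^2r\cdot\max(1,r^\rho)\le6\Lambda\phi(r). \tag{5}$$

For $1\le r\le e^\Lambda$ we have $r^\rho\le e$ and

$$(2+\log r)\phi(r)-r\log^2r=(r+1)\log r-2(r-1)\ge0.$$

This gives (5), since $e(2+\Lambda)\le6\Lambda$. For $r<1$, the left side of (5) is at most $\sqrt r\log^2r\le4(1-\sqrt r)^2\le4\phi(r)$. Here we used $|\log v|\le(1-v)/\sqrt v$ and $\log v\ge1-1/v$ at $v=\sqrt r$.

Averaging (5) gives the first bound. The second follows from (5) and $e^w\le1+w+\frac12w^2\max(1,e^w)$ with $w=\rho\log r$. ∎

## III. Coding Bounds for VP Communication

For a Markov chain $U-X-YZ$ define

$$L_M=nI(U;Y),\qquad L_K=n\big[I(U;Z)+D(P_Z\|Q)-I(U;Y)\big].$$

With $t_u=P_{X|U=u}$ we have

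$$L_M=n\big[H(B_{P_X})-\mathbb EH(B_{t_U})\big],\qquad L_M+L_K=n\,\mathbb ED(G_{t_U}\|Q). \tag{6}$$

By *time sharing* we mean mixing two distributions $P_{UX}$ and appending the mixing variable to $U$. By (6), the resulting $L_M$ is at least the average of the two values, and the resulting $L_K$ is at most the average. Define

$$F_n(\kappa,e,\delta)=\max\{L_M:\ L_K\le\kappa,\ nc(P_X)\le e,\ nD(P_Z\|Q)\le\delta\},$$

where a maximum over the empty set is $0$. The usual support argument, preserving $P_X$, $H(Y|U)$ and $H(Z|U)$, shows that $|\mathcal X|+1$ values of $U$ suffice.

**Theorem 1.** Consider any DMC. Fix $\epsilon'\in(\epsilon,1)$ and put $\delta'=(\delta+H_2(\epsilon'))/(1-\epsilon')$. For large $n$,

$$F_n(\kappa_n-\Delta,\,e_n-\Delta,\,\delta-\tfrac1n)-\Delta\ \le\ \log M^*\ \le\ F_n(\kappa_n+\Delta,\,e_n,\,\delta')+\Delta. \tag{7}$$

The lower bound holds even with error probability $n^{-3}$. If only the mean energy is limited to $e_n$, the upper bound holds with $e_n/(1-\epsilon')$ in place of $e_n$.

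Suppose further that $\kappa_n$, $e_n-bn^\beta$ and $F_n(\kappa_n,e_n,\delta)$, each divided by $\Delta$, tend to $+\infty$. Then every limit point of $\log M^*/F_n(\kappa_n,e_n,\delta)$ lies in $[1,\delta'/\delta]$. This interval shrinks to $\{1\}$ as $\epsilon,\epsilon'\to0$.

We prove the two bounds in turn.

### A. Random Coding

We use a prefix channel as in [10] and resolvability exponents as in [9], [11].

**Lemma 2.** Let $L_K\le\kappa_n-\Delta$ and $nc(P_X)\le e_n-\Delta$. For large $n$ there is a code with $\log M\ge L_M-\Delta$ that meets the key and energy budgets and has error probability at most $n^{-3}$. Its distribution $P_{Z^n}$ lies on the support of $Q^n$ and is within variational distance $n^{-3}$ of $P_Z^n$.

*Proof:* Take $M=\lceil e^{L_M-\Delta/2}\rceil$ and $K=\lfloor e^{\kappa_n}\rfloor$. Then

$$\log MK\ge nI(U;Z)+\Delta/2-\log2. \tag{8}$$

*Alice:* Draw $MK$ words $U^n(w,s)$ independently from $P_U^n$. Alice passes $U^n(W,S)$ through $P_{X|U}^n$ and sends the result.

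Put $\imath_Y=\sum_i\log\big(P_{Y|U}(Y_i|U_i)/\tilde P_Y(Y_i)\big)$, and define $\imath_Z$ in the same way. Let $\rho=n^{-\alpha/2}(\log n)^{-1/2}$, so that $\rho\Delta=\log^{3/2}n$. Apply Lemma 1 with $P=P_{UY}$, $R=P_U\tilde P_Y$ and $\Lambda=2\log n$. By (2) and (F1),

$$\mathbb E\,e^{\pm\rho(\imath_Y-nI(U;Y))}\le n^{O(1)}, \tag{9}$$

and the same holds for $Z$.

*Reliability:* Bob looks for a unique word with key $S$ for which $\imath_Y\ge L_M-\Delta/4$. By (9), the correct word fails with probability at most $n^{O(1)}e^{-\rho\Delta/4}$. Any other word has $\mathbb Ee^{\imath_Y}\le4$ by (2). So some wrong word passes with probability at most $4e^{-\Delta/4}$.

*Stealth:* Let $\mathcal C$ be the codebook. Jensen's inequality over the words that were not sent gives, as in [8, Eq. (23)],

$$\mathbb ED(P_{Z^n|\mathcal C}\|P_Z^n)\le\mathbb E\log\Big(1+\frac{e^{\imath_Z}}{MK}\cdot\frac{\tilde P_Z^n(Z^n)}{P_Z^n(Z^n)}\Big).$$

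Use $\log(1+x)\le(2/\rho)x^{\rho/2}$, the Cauchy–Schwarz inequality, and $\mathbb E(\tilde P_Z^n/P_Z^n)^\rho\le1$. By (8) and (9), the right side is at most $n^{O(1)}e^{-\rho\Delta/4}$.

*Energy:* Averaged over $\mathcal C$, the input is i.i.d. Chernoff's bound gives

$$\Pr\Big[\sum_ic(X_i)>e_n\Big]\le e^{-\rho e_n+(\rho+O(\rho^2))nc(P_X)}\le e^{-\rho\Delta+O(1)}. \tag{10}$$

The sum of these bounds decays faster than every power of $n$. Fix a codebook for which the sum of the three quantities is at most its mean. Replace each input that exceeds the energy budget by the all-zero word, and apply Pinsker's inequality. The support claim holds because $P_Z\ll Q$ and $G_0\ll Q$. ∎

### B. Converse

Fano's inequality loses $\epsilon\log M$, and the strengthened version in [12] loses $O(\sqrt n)$. Both losses are too large for our purpose, so we prove a version whose loss depends on the energy. We condition on well-decoded inputs, as in change-of-measure converses [13]. We then bound the variance of an information density, an idea used for deterministic codes in [14].

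**Lemma 3.** For large $n$, every admissible code has an event $A$ of probability $1-\epsilon'$, determined by $(W,S,X^n)$ and an independent coin, with the following property. There is a $P_{UX}$ such that $P_X$ is the mean type of $X^n$ given $A$, and

$$L_M\ge\log M-\Delta,\qquad L_K\le\log K+\Delta,\qquad nD(P_Z\|Q)\le\delta'.$$

This also holds under the mean energy constraint.

*Proof:* Put $V=(W,S)$, $\gamma=\epsilon'-\epsilon$ and $g=\Pr[\hat W=W\mid V,X^n]$. Since $1-\epsilon\le\mathbb Eg\le\Pr[g\ge\gamma]+\gamma$, we can use a coin to choose $A\subseteq\{g\ge\gamma\}$ with probability $1-\epsilon'$.

For the rest of the proof, all probabilities are conditioned on $A$. This leaves the channel unchanged. The conditioned law satisfies, using (3),

$$P_V(v)\le\frac1{(1-\epsilon')MK},\qquad D(P_{Z^n}\|Q^n)\le\delta'. \tag{11}$$

Let $T$ be an independent uniform time index, and put

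$$U=(T,V,Y^{T-1},Z_{T+1}^n),\qquad (X,Y,Z)=(X_T,Y_T,Z_T).$$

Then $U-X-YZ$ is a Markov chain and $nc(P_X)=O(n^\alpha)$. The chain rule and convexity give $nD(P_Z\|Q)\le D(P_{Z^n}\|Q^n)\le\delta'$.

*Variance:* Define

$$\ell=\log\frac{P_{Y^n|V}(Y^n|V)}{\tilde P_Y^n(Y^n)},\qquad \bar\ell=\mathbb E[\ell\mid V,X^n].$$

The Efron–Stein inequality [15, Thm. 3.1] states that a function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$ whenever $f_i$ does not depend on the $i$th variable. Given $(V,X^n)$, the $Y_i$ are independent. Apply the inequality to $f=\ell$, taking for $f_i$ the same log-ratio for $Y_{-i}=(Y_j)_{j\ne i}$. We obtain

$$
\begin{aligned}
\mathbb E(\ell-\bar\ell)^2&\le\sum_i\mathbb E\log^2\frac{P(Y_i|V,Y_{-i})}{\tilde P_Y(Y_i)}\\
&\le12\log n\sum_i\mathbb ED(P_{Y_i|V,Y_{-i}}\|\tilde P_Y)\\
&\le12\log n\sum_i\mathbb ED(B_{X_i}\|\tilde P_Y)\\
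&\le12\log n\,(nH(X)+2)=O(n^\alpha\log^2n).
\end{aligned}
$$

The second step is Lemma 1. The third uses convexity and $P_{Y_i|V,Y_{-i}}=\mathbb E[B_{X_i}\mid V,Y_{-i}]$. The last line uses (2) and (F1).

*Reliability:* Let $\mathbb 1$ be the indicator of $\hat W=W$. For each key the decoding sets are disjoint, so (11) gives $\mathbb E[\mathbb 1\,Me^{-\ell}]\le1/(1-\epsilon')$. Since $g\ge\gamma$,

$$\gamma\,\mathbb E[\log M-\bar\ell\,]^+\le\mathbb E\big[\mathbb 1\,[\log M-\bar\ell\,]^+\big]\le\mathbb E[\mathbb 1\,Me^{-\ell}]+\mathbb E|\ell-\bar\ell|=O(n^{\alpha/2}\log n).$$

Also, $\mathbb E\ell=nH(Y)-H(Y^n|V)+nD(P_Y\|\tilde P_Y)$. Hence

$$nH(Y)-H(Y^n|V)\ge\log M-O(n^{\alpha/2}\log n). \tag{12}$$

The bound on $L_M$ follows from $H(Y^n|V)\ge nH(Y|U)$.

*Key:* Sum $H(Y^i,Z_{i+1}^n|V)-H(Y^{i-1},Z_i^n|V)$ over $i$. This gives the telescoping identity [8], [10]

$$H(Y^n|V)-H(Z^n|V)=n[H(Y|U)-H(Z|U)].$$

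Since $H(Z^n)+D(P_{Z^n}\|Q^n)=n[H(Z)+D(P_Z\|Q)]$, we get

$$L_K=\big[I(V;Z^n)+D(P_{Z^n}\|Q^n)\big]-\big[nH(Y)-H(Y^n|V)\big].$$

The first bracket is at most $\log MK+\delta'$, and (12) bounds the second. ∎

*Proof of Theorem 1:* The lower bound follows from Lemma 2 and (F2). The upper bound follows from Lemma 3, where $nc(P_X)\le e_n$, or $nc(P_X)\le e_n/(1-\epsilon')$ under the mean constraint.

A constant $U$ with $P_X=P_o$ has $L_M=L_K=0$. Time sharing with it gives

$$F_n\big(\theta\kappa,\ bn^\beta+\theta(e-bn^\beta),\ \theta\delta\big)\ge\theta F_n(\kappa,e,\delta),\qquad 0\le\theta\le1.$$

For the last claim, apply this to $(\kappa_n,e_n,\delta)$ with $\theta$ close to $1$, and to $(\kappa_n+\Delta,e_n,\delta')$ with $\theta=\delta/\delta'$. ∎

## IV. Stealth Communication at Fixed Error Probability

Throughout this section the channel is positive and $e_n\ge bn^\beta$.

Tahmasbi and Bloch observed that adding all-zero codewords to a covert code defeats the strong converse for average error [6, Remark 1]. We extend this device. With probability close to $\epsilon$, Alice ignores her message and sends an i.i.d. *decoy* from a distribution $P'$. With obfuscation, the decoy can shift Warren's statistics in the direction opposite to the code. We show that one such decoy is optimal to within $o(\sqrt n)$.

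### A. Uncoded Stealth

For an input distribution $t$, define the vector $h(t)=\sqrt n\,(G_t-Q)/\sqrt{G_0}$, with entrywise operations. For vectors $h,h'$ of equal dimension put

$$J_\epsilon(h,h')=D\big((1-\epsilon)\mathcal N(h,I)+\epsilon\mathcal N(h',I)\ \big\|\ \mathcal N(0,I)\big).$$

This function is continuous in $(\epsilon,h,h')$, and (3) gives

$$0\le\tfrac12\big[(1-\epsilon)|h|^2+\epsilon|h'|^2\big]-J_\epsilon(h,h')\le H_2(\epsilon). \tag{13}$$

The associated log-likelihood ratio

$$f(\xi)=\log\big[(1-\epsilon)e^{\langle h,\xi\rangle-|h|^2/2}+\epsilon e^{\langle h',\xi\rangle-|h'|^2/2}\big]$$

is convex and Lipschitz. Let $N\sim\mathcal N(0,I)$. By (4), all $v,v'$ satisfy

$$J_\epsilon(v,v')\ge(1-\epsilon)\mathbb Ef(v+N)+\epsilon\,\mathbb Ef(v'+N), \tag{14}$$

with equality at $(h,h')$. Thus $J_\epsilon$ is a maximum of convex functions and is jointly convex.

**Lemma 4.** Suppose $h=h(t)$ and $h'=h(t')$ stay bounded.

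(a) $D\big((1-\epsilon)G_t^n+\epsilon G_{t'}^n\,\|\,Q^n\big)=J_\epsilon(h,h')+o(1)$.

(b) Let $X^n$ be any input with energy at most $e_n$. Let $A$ be an event of probability $1-\epsilon$ that is independent of $Z^n$ given $X^n$. If $t$ and $t'$ are the mean types of $X^n$ given $A$ and $A^c$, then $D(P_{Z^n}\|Q^n)\ge J_\epsilon(h,h')-o(1)$.

*Proof:* It suffices to consider subsequences on which $h$ and $h'$ converge. Let $\hat G$ be the type of $Z^n$, and put $\xi=\sqrt n(\hat G-Q)/\sqrt{G_0}$. Let $\Pi$ be the projection orthogonal to the unit vector $\sqrt{G_0}$. It fixes $h$ and $h'$, so $f(v+\Pi N)=f(v+N)$ for all $v$. Note also that $Q\to G_0$.

(a) Under $Q^n$, the central limit theorem gives $\xi\Rightarrow\Pi N$. Taylor expansion gives $\log(G_t^n/Q^n)=\langle h,\xi\rangle-|h|^2/2+o(1)$ in probability, and likewise for $t'$. So the likelihood ratio $\mathcal L$ of the mixture satisfies $\log\mathcal L=f(\xi)+o(1)$ in probability.

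Moreover, $\mathbb E_{Q^n}(G_t^n/Q^n)^2=(1+O(1/n))^n=O(1)$, and likewise for $t'$. Hence $\mathcal L\log\mathcal L$ is uniformly integrable. Its mean is therefore $\mathbb E[f(N)e^{f(N)}]+o(1)=J_\epsilon(h,h')+o(1)$.

(b) Let $\Theta=h(\text{type of }X^n)$. Given $X^n=x^n$, the vector $\xi-\Theta$ is a sum of $n$ independent centered terms of size $O(n^{-1/2})$. All but $O(n^\alpha)$ inputs are zero, so its covariance tends to $\Pi$. Along every sequence of such inputs, $\xi-\Theta$ thus converges to $\Pi N$ in distribution with bounded second moments, and hence in the 1-Wasserstein distance. Since $f$ is Lipschitz,

$$\mathbb Ef(\xi)=\mathbb Ef(\Theta+N)+o(1),$$

with $N$ independent of $(\Theta,A)$. The means of $\Theta$ given $A$ and $A^c$ are $h$ and $h'$. Jensen's inequality and the equality case of (14) give $\mathbb Ef(\Theta+N)\ge J_\epsilon(h,h')$.

Finally, $\mathbb E_{Q^n}e^{\langle h,\xi\rangle}=\big(1+|h|^2/(2n)+o(1/n)\big)^n$, and likewise for $h'$. So $\mathbb E_{Q^n}e^{f(\xi)}\to1$, and (4) proves the claim. ∎

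For a pair $(P_{UX},P')$, write $J_\epsilon$ for $J_\epsilon(h(P_X),h(P'))$, and call $nc(P_X)$ and $nc(P')$ its energies. The next lemma creates slack in the constraints.

**Lemma 5.** Suppose a pair has energies at most $e_n$ and $J_\epsilon\le2\delta$. Fix $0<\eta<1$. For large $n$ there is a new pair with energies at most $e_n-\Delta$ and stealth value at most $(1-\eta)J_\epsilon+o(1)$. Its values of $L_M$ and $L_K$ differ from the old ones by at most $C\eta\sqrt n$, where $C$ does not depend on $\eta$.

*Proof:* Hoffman's bound [16] states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its constraints. The constant depends only on the constraint matrix.

The polyhedron of distributions $t$ with $G_t=Q$ and $c(t)\le e_n/n$ contains $P_o$, and its matrix does not depend on $n$. By (13), $P_X$ violates its constraints by $O(n^{-1/2})$. So it contains a point $P^\circ$ within $O(n^{-1/2})$ of $P_X$.

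Replace $P_X$ by $(1-\eta)P_X+\eta P^\circ$ and $P'$ by $(1-\eta)P'+\eta P_o$. This multiplies both vectors $h$ by $1-\eta$. By convexity, the stealth value is now at most $(1-\eta)J_\epsilon$.

Next mix both distributions with the point mass at $0$, giving it weight $\Delta/e_n$. The energies drop to at most $e_n-\Delta$. Each distribution moves by at most $\Delta/n$ in variational distance, so the stealth value changes by $o(1)$.

Finally, generate the new $X$ from the old one by a maximal coupling, keeping $U$ fixed. Then $t_U$ moves by $O(\eta n^{-1/2}+\Delta/n)$ on average. On a positive channel, $H(B_t)$ and $D(G_t\|Q)$ are Lipschitz in $t$, uniformly in $n$. The last claim now follows from (6). ∎

### B. Coded Stealth

Define

$$F_n^\epsilon(\kappa)=\max_{P_{UX},P'}\big\{L_M:\ L_K\le\kappa,\ \ nc(P_X)\le e_n,\ \ nc(P')\le e_n,\ \ J_\epsilon\le\delta\big\}.$$

**Theorem 2.** Let the channel be positive and let $e_n\ge bn^\beta$. For all $0<\epsilon<1$ and $\delta>0$ there is a sequence $\omega_n=o(\sqrt n)$ such that

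$$F_n^\epsilon(\kappa_n-\omega_n)-\omega_n\le\log M^*\le F_n^\epsilon(\kappa_n+\omega_n)+\omega_n \tag{15}$$

for large $n$ and all $\kappa_n\ge0$. If $\kappa_n=\Omega(n^\alpha)$, then

$$\log M^*=F_n^\epsilon(\kappa_n)+o(\sqrt n). \tag{16}$$

*Proof:* We prove (15) with $\omega_n=C\eta\sqrt n+\Delta$ for each fixed $\eta\in(0,1)$. Letting $\eta\to0$ slowly then gives the claim.

*Achievability:* We may assume that $F_n^\epsilon(\kappa_n-\omega_n)$ has a feasible pair. Apply Lemma 5 to an optimal one. The new pair meets the hypotheses of Lemma 2 and has $J_\epsilon\le(1-\eta)\delta+o(1)$. By (13) and uniform continuity, there is a fixed $\epsilon''<\epsilon$ with $J_{\epsilon''}\le(1-\eta/2)\delta$ for large $n$.

With probability $1-\epsilon''$, Alice uses the code of Lemma 2. Otherwise she sends an i.i.d. word from $P'$, replaced by zeros if it exceeds the energy budget. The error probability is at most $\epsilon''+n^{-3}\le\epsilon$.

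By Lemma 2 and the bound (10) applied to $P'$, Warren's distribution is within $n^{-3}$ of $(1-\epsilon'')P_Z^n+\epsilon''G_{P'}^n$. By (F2) and Lemma 4(a), its divergence from $Q^n$ is at most $\delta$ for large $n$. The message length is at least the left side of (15).

*Converse:* Apply Lemma 3 with $\epsilon<\epsilon'\le(1+\epsilon)/2$, and let $P'$ be the mean type given $A^c$. Both energies are at most $e_n$. By (3), the quantities $nD(G_{P_X}\|Q)$ and $nD(G_{P'}\|Q)$ are bounded uniformly in $n$ and $\epsilon'$. By Pinsker's inequality, so are $h(P_X)$ and $h(P')$.

Lemma 4(b) gives $J_{\epsilon'}\le\delta+o(1)$. Fix $\epsilon'$ so close to $\epsilon$ that $J_\epsilon\le(1+\eta)\delta$ for large $n$. Lemma 5 then yields a pair within the energy budget that has

$$J_\epsilon\le(1-\eta^2)\delta+o(1)\le\delta,\qquad L_M\ge\log M-\omega_n,\qquad L_K\le\kappa_n+\omega_n.$$

This proves (15).

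By time sharing and the convexity of $J_\epsilon$, the function $F_n^\epsilon$ is concave on $\kappa\ge0$. It is also nonnegative and nondecreasing, and it is $O(n^\alpha)$ because $L_M\le n\,\mathbb ED(B_X\|B_0)$. Its slope at $\kappa$ is therefore $O(n^\alpha/\kappa)$, which gives (16). ∎

We next compute the scaling constant. Let $\mathcal K$ be the set of triples $(u,y,z)$, with $u=(u_x)_{x\ne0}$, such that

$$u_x\ge\sum_j\lambda_jt_j(x),\qquad y=\sum_j\lambda_jD(B_{t_j}\|B_0),\qquad z=\sum_j\lambda_jD(G_{t_j}\|G_0)$$

for finitely many weights $\lambda_j\ge0$ and input distributions $t_j$. Put $d(u)=\sum_{x\ne0}(u_x-b_x)(G_x-G_0)/\sqrt{G_0}$.

**Corollary 1.** Let the channel be positive and let $1/2\le\beta<1$. Let $e_n=an^\beta$ with $a\ge b$ and $a>0$, and let $\kappa_n=R_Kn^\beta$ with $R_K>0$. Then

$$\lim_{n\to\infty}\frac{\log M^*}{n^\beta}=\max\{y:\ (u,y,z)\in\mathcal K,\ z-y\le R_K,\ c(u)\le a,\ u\in\mathcal S\}.$$

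For $\beta>1/2$, $\mathcal S=\{u:d(u)=0\}$, so the limit depends on neither $\epsilon$ nor $\delta$. For $\beta=1/2$, $\mathcal S$ consists of those $u$ with $J_\epsilon(d(u),d(u'))\le\delta$ for some $u'\ge0$ with $c(u')\le a$.

*Proof:* The convex cone $\mathcal K$ is generated by the points

$$\frac{\big((t(x))_{x\ne0},\,D(B_t\|B_0),\,D(G_t\|G_0)\big)}{1-t(0)},\qquad t(0)<1,$$

and the points $(u,0,0)$ with $u$ a probability vector. Both divergences are $O((1-t(0))^2)$, so these generators form a compact subset of the hyperplane $\sum_xu_x=1$. Hence $\mathcal K$ is closed.

For a feasible $P_{UX}$, put $\lambda_j=n^{1-\beta}P_U(j)$, $t_j=P_{X|U=j}$ and $u_x=n^{1-\beta}P_X(x)$. These define a bounded sequence in $\mathcal K$. The divergences $D(P_Y\|B_0)$, $D(P_Z\|G_0)$ and $D(P_Z\|Q)$ are $O(n^{2\beta-2})$. Therefore

$$n^{-\beta}L_M=y+o(1),\qquad n^{-\beta}L_K=z-y+o(1),\qquad h(P_X)=n^{\beta-1/2}d(u).$$

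Scale $P'$ in the same way to get $u'$. By (13) and continuity, every limit point is feasible for the stated maximum.

Conversely, take a feasible triple and shrink all $\lambda_j$ slightly, so that $z-y<R_K$. Put $P_U(j)=\lambda_jn^{\beta-1}$ and $P_{X|U=j}=t_j$. Assign the remaining mass to one more value of $U$, chosen so that $P_X(x)=u_xn^{\beta-1}$ for $x\ne0$. This value contributes only $O(n^{2\beta-1})$ to $L_M$ and $L_K$. Take $P'=P_o$ if $\beta>1/2$, and $P'(x)=u'_x/\sqrt n$ otherwise. The pair is feasible for large $n$, and (16) completes the proof. ∎

### C. Binary Symmetric Channels

Let $c(1)=1$ and $H_p(x)=H_2(p+(1-2p)x)$. Using the scalar version of $J_\epsilon$, define

$$\tau_n=\max\big\{\tau:\ J_\epsilon(\tau,s)\le\delta\text{ for some }s\in[-\chi bn^{\beta-1/2},0]\big\},$$

$$n\mu_n=\min\big\{e_n,\ bn^\beta+(\tau_n/\chi)\sqrt n\big\}.$$

For $\beta\ge1/2$, the number $\tau_n$ is constant for large $n$, by (13). Let $r_n$ be the smallest $r\in[0,\mu_n]$ with

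$$n\big[H_q(\mu_n)-H_q(r)\big]-n\big[H_p(\mu_n)-H_p(r)\big]\le\kappa_n. \tag{17}$$

**Corollary 2.** Let $0<p,q<1/2$, $\alpha\ge1/2$ and $e_n\ge bn^\beta$. If $p\ne q$, let $\kappa_n\ge0$ be arbitrary. If $p=q$, let $\kappa_n=\Omega(\sqrt n)$. Then

$$\log M^*=n\big[H_p(\mu_n)-H_p(r_n)\big]+o(\sqrt n). \tag{18}$$

*Proof:* All vectors $h(t)$ lie on one line, with coordinate $\chi\sqrt n\,(t(1)-bn^{\beta-1})$. For $\tau,s\ge0$ we have $J_\epsilon(\tau,s)\ge J_\epsilon(\tau,0)$ by (14), since the function $f$ belonging to $(\tau,0)$ is nondecreasing. Together with convexity, this shows that $\mu_n$ is the largest $P_X(1)$ allowed by the stealth and energy constraints. In particular, $I(U;Y)\le H_p(\mu_n)-H_p(0)$.

If $p\le q$, then $r_n=0$, and $U=X$ with $P_X(1)=\mu_n$ attains this bound. Since $n\mu_n=\Omega(\sqrt n)$, it has $L_K\le-\Omega(\sqrt n)$ for $p<q$. For $p=q$ it has $L_K=O(1)$. In both cases it is feasible for the key budget $\kappa_n-\omega_n$, and (15) gives (18).

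Now let $q<p$, so that Bob's channel is statistically equivalent to Warren's followed by a BSC($\sigma$). Mrs. Gerber's lemma [17] states that $v\mapsto H_\sigma(H_2^{-1}(v))$ is convex. Its inverse is concave, so $H_q(x)-H_p(x)=\Gamma(H_p(x))$ on $[0,1]$ for a concave function $\Gamma$.

Write $I(U;Y)=H_p(\mu_n)-H_p(r)$ with $r\in[0,\mu_n]$. Then

$$I(U;Z)-I(U;Y)\ge\Gamma(H(Y))-\Gamma(H(Y|U))\ge\Gamma(H_p(\mu_n))-\Gamma(H_p(r)).$$

The first step is Jensen's inequality. The second holds because $H(Y)\le H_p(\mu_n)$ and increments of a concave function decrease to the right. Equality holds if $P_X(1)=\mu_n$ and $X$ is a binary $U$ plus independent Bernoulli($r$) noise, modulo two.

Let $\Phi_n(\kappa_n)$ be the main term of (18), extended by $0$ to negative arguments. Since $nD(P_Z\|Q)=O(1)$, we have shown that $\Phi_n(\kappa-O(1))\le F_n^\epsilon(\kappa)\le\Phi_n(\kappa)$. On $[0,\mu_n]$ we have $H_p'\to D_p$ and $H_q'\to D_q>D_p$ uniformly. So $\Phi_n$ is Lipschitz uniformly in $n$, and (15) gives (18). ∎

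## V. Discussion

We first compare with (1). Linearizing (17) and (18) gives, under the hypotheses of Corollary 2,

$$\log M^*=D_p\min\Big\{e_n,\ bn^\beta+\frac{\tau_n}{\chi}\sqrt n,\ \frac{\kappa_n}{D_q-D_p}\Big\}+O(n^{2\beta-1})+o(\sqrt n), \tag{19}$$

where the third entry is omitted if $p\le q$. By (13),

$$\frac{2\delta}{1-\epsilon}\le\tau_n^2\le\frac{2(\delta+H_2(\epsilon))}{1-\epsilon}. \tag{20}$$

Thus $\tau_n/\chi\to k$ as $\epsilon\to0$. At vanishing error, the message length in (1) is first-order optimal, and so is the key length that accompanies it.

This conclusion also holds under the mean energy constraint used in [9]. For $P_X(1)\to0$, the proof of Corollary 2 gives $L_M\le D_p\,nP_X(1)$, and it gives $L_K\ge(D_q/D_p-1-o(1))L_M$ if $q<p$. Lemma 3 bounds $nP_X(1)$ both by $e_n/(1-\epsilon')$ and by $bn^\beta+(1+o(1))\sqrt{2\delta'n}/\chi$.

The region (1) is nevertheless incomplete in two ways. First, let $q<p$, $b>0$ and $\beta>1/2$. Then (1) requires about $(D_q-D_p)bn^\beta$ nats of key, however short the message is. By (19), any fixed fraction of that key supports the same fraction of the full message length. Alice supplies the remaining energy by adding private noise to a sparser codeword.

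Second, (20) gives $\tau_n/\chi>k$ for every $\epsilon>0$, and with obfuscation the ratio can be arbitrarily large. Let $b>0$ and $\beta\ge1/2$, and for small $\tau$ choose $s=-(1-\epsilon)\tau/\epsilon$. The shift $\Theta\in\{\tau,s\}$ of the Gaussian mixture then has mean zero. Bounding divergence by chi-squared distance gives

$$J_\epsilon(\tau,s)\le\mathbb Ee^{\Theta\Theta'}-1=O(\tau^4),$$

where $\Theta'$ is an independent copy. So for fixed $\epsilon$ and small $\delta$, the optimal constant is at least of order $\delta^{1/4}$, whereas $k$ has order $\delta^{1/2}$.

For $b=0$ the model is covert communication. The expansions in [6], [7], which concern binary inputs, deterministic encoders and maximal error, are more precise than $o(\sqrt n)$ and are not implied by our results.

Some cases remain open. For channels with zero transition probabilities we have only Theorem 1, which does not in general identify the dependence on a fixed $\epsilon$. For $p=q$ and keys of length $o(\sqrt n)$, the key slack in (15) prevents us from determining $\log M^*$. Bounded energy ($\alpha=0$) and obfuscation with memory are not treated.
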